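# Learning the Optimal Network Revenue Management Policy from Censored Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** An airline sells the seats on a flight network over $K$ successive departures and observes only its sales. Requests are independent. Their probabilities are unknown, vary arbitrarily over the $\tau$ booking periods, and are the same for every departure. Each of the $n$ itineraries earns at most 1 and uses one seat on each of at most $L$ legs. The expected demand on each leg is at most a known multiple $\rho\ge1$ of its capacity.

We give a stochastic approximation method whose regret against the exact optimal policy is at most $15D\sqrt{L\rho K\ln(en\tau)}$, where $D\ge1$ is the expected number of requests per departure. It solves one network dynamic program per departure, so its work is exponential in the number of legs. The regret bound is optimal in the worst case up to logarithmic factors when $\rho\ge2$, $L$ is at least of order $\ln K$, $K$ is at least of order $(L\rho)^3\ln^2K$, and $D$ is at least of order $L\rho\ln^2K$.

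A second method solves one convex quadratic program per departure and observes only which legs sold out. It earns a fraction $1/(1+L)$ of the optimal revenue, up to a total loss of $2D\sqrt{K\ln(en\tau)}$.

## 1 Introduction

An airline has to learn about demand from the same decisions that it uses to earn revenue. When it closes an itinerary, it does not see the requests that it turns away. On a network, the data are also thin, since most combinations of an itinerary and a booking period may never produce a sale. We ask whether the optimal policy can nevertheless be learned, and how much revenue this costs.

Our starting point is a paper, called the source paper below, that presents three methods. They are developed in Kunnumkal and Topaloglu (2009), Topaloglu (2008) and Topaloglu (2009). The first finds the optimal policy for a single leg from censored demand. The other two apply to networks, but they need uncensored requests or known probabilities, and neither is guaranteed to approach the optimal revenue. This leaves the problem of doing on a network what the first method does on one leg.

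Section 2 gives such a method for independent requests with a known bound on the load of each leg. For fixed itinerary length and load, its average loss per request over $K$ departures is $O(\sqrt{\ln(en\tau)/K})$, whatever the number of legs and the capacities. The number of departures that it needs is therefore logarithmic in the number $n\tau$ of unknown probabilities. The method does not estimate these probabilities accurately. It adjusts a forecast only in the directions that affect revenue. Its computational cost is that of exact dynamic programming.

Section 3 shows that, over a stated range of parameters, the dependence on demand, itinerary length, load and number of departures is optimal up to logarithmic factors. In that range, censoring multiplies the worst-case regret by about $\sqrt{L\rho}$.

Section 4 turns to networks that are too large for dynamic programming. A similar forecast update gives bid prices that approach a fraction $1/(1+L)$ of the optimal revenue or better, using one bit per leg per departure.

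Earlier work is discussed alongside each method. All results are analytical, and we report no computational experiments.

## 2 A Stochastic Approximation Method for the Multiple Leg Problem with Censored Demand

There are $m$ legs with positive integer capacities $c=(c_i)$, and $n$ itineraries. Itinerary $j$ earns $r_j\in[0,1]$ and consumes $a_j=(a_{ij})\in\{0,1\}^m$, a vector with at most $L$ ones.

A departure consists of periods $t=1,\dots,\tau$ and starts with capacities $c$. At most one request arrives in period $t$, and it is for itinerary $j$ with probability $p_{jt}$. Requests are independent across periods and departures. We call a pair $(j,t)$ a *cell*.

At the start of a period, the airline opens a set of itineraries for which it has capacity. A request for an open itinerary is sold and observed. A request for a closed itinerary cannot be distinguished from the absence of a request.

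The airline does not know $p$. It knows only a number $\rho\ge1$ such that
$$\sum_{j,t}a_{ij}p_{jt}\le\rho\,c_i\qquad\text{for every leg }i.$$
We let $D=\sum_{j,t}p_{jt}$ and assume $D\ge1$. We also write $\Lambda=\ln(en\tau)$.

Let $V^*\le D$ be the expected revenue per departure of the optimal policy that knows $p$. If a method earns $R^k$ in departure $k$, its regret is
$$\mathrm{Reg}(K)=KV^*-\mathbb E\sum_{k=1}^KR^k .$$

### 2.1 Dynamic Programming Formulation

A *forecast* is a collection $f=\{f_{jt}\}$ of nonnegative numbers. We allow $\sum_jf_{jt}$ to exceed one, which requires a small change in the optimality equation.

Set $v_{\tau+1}=0$. For integer vectors $0\le x\le c$, define
$$g_{jt}(x)=\big[r_j+v_{t+1}(x-a_j)-v_{t+1}(x)\big]^+\ \text{ if }a_j\le x,\qquad g_{jt}(x)=0\ \text{ otherwise},$$
$$v_t(x)=v_{t+1}(x)+\min_{z\ge0}\Big\{z+\sum_jf_{jt}\,[g_{jt}(x)-z]^+\Big\}.\tag{1}$$
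When $\sum_jf_{jt}\le1$, the minimum is attained at $z=0$ and (1) is the usual optimality equation.

Let $z_t(x)$ be a minimizer in (1), and put $h_{jt}(x)=[g_{jt}(x)-z_t(x)]^+$. The *greedy policy* opens $\{j:g_{jt}(x)>0\}$ when the remaining capacities in period $t$ are $x$.

The next lemma bounds the loss of this policy by forecast errors along two capacity paths.

**Lemma 1.** *We have $0\le h_{jt}\le g_{jt}\le1$. Under the true probabilities, let $x_t$ and $y_t^*$ be the capacities just before period $t$ under the greedy and optimal policies, respectively. The revenue $R$ of the greedy policy satisfies*
$$V^*-\mathbb ER\le\mathbb E\sum_{j,t}\Big\{(p_{jt}-f_{jt})\,h_{jt}(y^*_t)+(f_{jt}-p_{jt})\,g_{jt}(x_t)\Big\}.$$

*Proof.* By linear programming duality, the minimum in (1) equals the maximum of $\sum_jq_jg_{jt}(x)$ over $0\le q_j\le f_{jt}$ with $\sum_jq_j\le1$. Thus $v_t(x)$ is the maximum, over this fixed set of $q$, of
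$$\Big(1-\sum_jq_j\Big)v_{t+1}(x)+\sum_jq_j\max\{v_{t+1}(x),\,r_j+v_{t+1}(x-a_j)\},$$
where the second entry of the inner maximum is present only if $a_j\le x$. By induction, $v_t$ is nondecreasing. Hence $g_{jt}\le r_j\le1$.

Consider any policy, with capacities $w_t$ and open sets $S_t$. Telescoping $v_t(w_t)$ shows that its expected revenue is $v_1(c)+\mathbb E\sum_t\delta_t$, where
$$\delta_t=\sum_{j\in S_t}p_{jt}\big[r_j+v_{t+1}(w_t-a_j)-v_{t+1}(w_t)\big]-\big[v_t(w_t)-v_{t+1}(w_t)\big].$$

For the optimal policy, evaluate all functions at $y_t^*$. Since $g_{jt}\le h_{jt}+z_t$ and $\sum_jp_{jt}\le1$,
$$\delta_t\le\sum_jp_{jt}g_{jt}-z_t-\sum_jf_{jt}h_{jt}\le\sum_j(p_{jt}-f_{jt})h_{jt}.$$
For the greedy policy, taking $z=0$ in (1) gives $\delta_t\ge\sum_j(p_{jt}-f_{jt})g_{jt}(x_t)$. Subtracting the two revenues proves the lemma. ∎

### 2.2 Stochastic Approximation Method

If the optimal path were visible, Lemma 1 would suggest raising $f_{jt}$ in proportion to $h_{jt}(y^*_t)$ and lowering it in proportion to $g_{jt}(x_t)$. Since it is not, we maintain a probability distribution $\mu$ over candidate paths.

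A *sales history* $y$ lists the itinerary sold in each period, if any, and respects the capacities. We write $|y|$ for its number of sales and $y_t$ for its remaining capacities just before period $t$. A history should gain weight when the requests that are valuable along it arrive more often than forecast.

Censoring prevents this comparison in closed cells, so we postpone it. Each cell stores three objects:

- a *base forecast* $b_{jt}>0$;
- an *age* $A_{jt}$, the number of departures since the cell was last open;
- a *backlog* $B_{jt}(\cdot)$, which accumulates the functions $h_{jt}(\cdot)$ over those departures.

The next observation of the cell is applied to its whole backlog. Inflating the forecast with age pays for the resulting noise. We use the step size
$$\eta=\min\Big\{\frac1{16L\rho},\ \frac13\sqrt{\frac{\Lambda}{L\rho K}}\Big\}.$$

**Algorithm 1**

**Step 1.** Set $b_{jt}=1/(n\tau)$, $A_{jt}=0$ and $B_{jt}(\cdot)=0$ for all cells. Let $\mu(y)$ be proportional to $(n\tau)^{-|y|}$. Set $k=1$.

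**Step 2.** Increase every age by one. Call a cell *dormant* if $\eta e^{\eta A_{jt}}>1/2$. Let $\kappa_{jt}=0$ for dormant cells and $\kappa_{jt}=e^{\eta A_{jt}}$ for the others. Solve (1) with $f_{jt}=\kappa_{jt}b_{jt}$.

**Step 3.** With probability $16L\rho\eta$, declare the departure *exploratory*. Otherwise, declare it *regular* and add $h_{jt}(\cdot)$ to $B_{jt}(\cdot)$ for every cell that is not dormant.

**Step 4.** For $t=1,\dots,\tau$, let $x_t$ be the remaining capacities and choose the open set $S_t$ as follows.

- In a regular departure, use the greedy policy and set $G_{jt}=\kappa_{jt}g_{jt}(x_t)$.
- In an exploratory departure, open all itineraries that have capacity with probability $1/(2L\rho)$, and open nothing otherwise. Set $G_{jt}=0$.

At the end of period $t$, make four updates in order.

(a) Multiply $\mu(y)$ by $\exp\{-\sum_{j\in S_t}b_{jt}(e^{\eta B_{jt}(y_t)}-1)\}$ and normalize.

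(b) For $j\in S_t$, compute $M_j=\sum_y\mu(y)e^{\eta B_{jt}(y_t)}$ and multiply $b_{jt}$ by $M_j(1-\eta G_{jt})$.

(c) If itinerary $j$ was sold, multiply $\mu(y)$ by $e^{\eta B_{jt}(y_t)}/M_j$.

(d) For $j\in S_t$, reset $A_{jt}$ and $B_{jt}(\cdot)$ to zero.

**Step 5.** If $k<K$, move to departure $k+1$ and return to Step 2.

Our main result is the following.

**Proposition 1.** *For every network and all request probabilities that satisfy the assumptions of this section, and for every $K\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le15\,D\sqrt{L\rho K\ln(en\tau)} .$$

Suppose that all revenues are at least $r_{\min}>0$. The proof of Lemma 2 below shows that an exploratory departure earns at least $r_{\min}D/(4L\rho)$ in expectation. Therefore
$$\frac{\mathrm{Reg}(K)}{KV^*}\le\frac{60(L\rho)^{3/2}}{r_{\min}}\sqrt{\frac{\ln(en\tau)}K}.$$
This compares with the exact optimum even when every leg has a single seat. If $K$ is not known, restarting with $K=1,2,4,\dots$ changes only the constant.

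The histories need not be enumerated. The weight $\mu(y)$ is always $(n\tau)^{-|y|}$ times a product of factors that each depend on one pair $(t,y_t)$. One backward pass over the capacity vectors, followed by a forward pass that advances with $t$, gives the marginals needed in (b). The work per departure is thus of the same order as solving (1).

Learning from censored demand on one leg goes back to van Ryzin and McGill (2000). The closest general regret bounds that we know are polynomial in the size of the demand model.

- Agarwal, Ghuge, Nagarajan and Zhuo (2023) obtain square root regret for monotone stochastic problems, including the censored single leg problem. Their bound is the largest total revenue times a polynomial in the number of random variables and their support size. Unlike Algorithm 1, their method can use any approximation algorithm for planning.
- Wan, Sinclair, Shah and Wainwright (2024) treat dynamic programs with unobserved exogenous inputs, including airline networks. Their bound is linear in an effective dimension that can be as large as the number of request types.
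- Bounds for general Markov decision processes, such as that of Azar, Osband and Munos (2017), are polynomial in the number of capacity vectors.

For one item and uncensored samples, Jin, Kesselheim, Ma and Singla (2024) obtain a sample complexity for welfare that is independent of the number of periods. Work such as Besbes and Zeevi (2012) concerns a different setting, with one long horizon, stationary demand and large capacities.

Several ingredients of Algorithm 1 are borrowed. Its multiplicative updates and logarithmic potential are of the kind used by Kivinen and Warmuth (1997). A bonus that grows with the time since an action was tried appears in Sutton (1990). Neu and Bartók (2013) use waiting times in place of importance weights. Russo and Van Roy (2016) bound regret through the entropy of the optimal decision, and Vovk, Takemura and Shafer (2005) construct forecasts that only have to pass specified tests. What we add is the coupling of a forecast with weights on sales histories, which produces the cancellations in Lemma 3.

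### 2.3 Regret Analysis

A superscript $k$ refers to departure $k$, and $A^k_{jt}$ is the age just after Step 2. We first show that exploration keeps the ages of order $1/\eta$.

**Lemma 2.** *For every cell and departure, $\mathbb EA^k_{jt}\le1/(4\eta)$ and $\mathbb Ee^{2\eta A^k_{jt}}\le2e^{2\eta}$.*

*Proof.* In an exploratory departure, the expected sales on leg $i$ are at most $\rho c_i/(2L\rho)$. By Markov's inequality, the leg sells out with probability at most $1/(2L)$. Hence itinerary $j$ has capacity in period $t$ with probability at least $1/2$, and it is open with probability at least $1/(4L\rho)$.

Conditional on all earlier departures, each cell is therefore open with probability at least $4\eta$. It follows that $\mathbb P\{A^k_{jt}>a\}\le(1-4\eta)^a$ for integers $a\ge0$. Summing over $a$ gives the first bound. The same inequality shows that $A^k_{jt}-1$ is stochastically dominated by an exponential random variable with rate $4\eta$, which gives the second. ∎

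Let $y^*$ be the sales history of the optimal policy on one additional departure, independent of the entire run of the algorithm. Define
$$\Phi=\ln\mu(y^*)+\sum_{j,t}\big(p_{jt}\ln b_{jt}-b_{jt}\big).$$
Since $\eta G_{jt}\le1/2$, all base forecasts remain positive. Since $p\ln b\le b$ for $p\in[0,1]$ and $b>0$, we always have $\Phi\le0$.

The normalizing constant in Step 1 is at most $(1+1/\tau)^\tau\le e$, and $\mathbb E|y^*|\le D$. Thus, initially,
$$\mathbb E\Phi\ge-2D\ln(n\tau)-2\ge-2D\Lambda.\tag{2}$$

**Lemma 3.** *Condition on $y^*$, on the run before period $t$ of a departure, and on $S_t$. The expected increase of $\Phi$ in this period is at least*
$$\sum_{j\in S_t}\Big\{\eta p_{jt}B_{jt}(y^*_t)-b_{jt}\big(e^{\eta B_{jt}(y^*_t)}-1\big)+\eta b_{jt}G_{jt}+p_{jt}\ln(1-\eta G_{jt})\Big\},\tag{3}$$
*where $b_{jt}$ and $B_{jt}$ are taken before the updates.*

*Proof.* All sums over $j$ are over $S_t$. Let $C(y)=\sum_jb_{jt}(e^{\eta B_{jt}(y_t)}-1)$, and let $\mu'$ be the distribution after (a). The normalizing constant in (a) is the reciprocal of $\sum_y\mu'(y)e^{C(y)}$. By Jensen's inequality, update (a) changes $\Phi$ by
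$$-C(y^*)+\ln\sum_y\mu'(y)e^{C(y)}\ \ge\ -C(y^*)+\sum_jb_{jt}(M_j-1).$$
Update (b) changes $\Phi$ by exactly
$$\sum_j\big\{p_{jt}\ln M_j+p_{jt}\ln(1-\eta G_{jt})-b_{jt}(M_j-1)+\eta b_{jt}M_jG_{jt}\big\}.$$
Neither update depends on the current request. An open itinerary $j$ is sold with probability $p_{jt}$, so update (c) changes $\Phi$ in expectation by
$$\sum_jp_{jt}\big\{\eta B_{jt}(y^*_t)-\ln M_j\big\}.$$
When we add the three changes, the terms $p_{jt}\ln M_j$ cancel, and so do the terms $b_{jt}(M_j-1)$. Using $M_j\ge1$ gives (3). ∎

*Proof of Proposition 1.* For each cell, define
$$Z_{jt}=\sum_{k\text{ regular}}\Big\{(p_{jt}-f^k_{jt})h^k_{jt}(y^*_t)+(f^k_{jt}-p_{jt})g^k_{jt}(x^k_t)\Big\}.$$
The forecast $f^k$ is fixed before departure $k$, and $y^*$ is independent of the run. Lemma 1 therefore applies to each regular departure, conditional on the past. An exploratory departure loses at most $V^*\le D$. Hence
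$$\mathrm{Reg}(K)\le16L\rho\eta KD+\sum_{j,t}\mathbb EZ_{jt}.\tag{4}$$

Let $Y_{jt}$ be the sum of the terms of cell $(j,t)$ in (3), over the departures in which it is open. By Lemma 3, inequality (2) and $\Phi\le0$,
$$\sum_{j,t}\mathbb EY_{jt}\le2D\Lambda.\tag{5}$$

We now compare $Z_{jt}$ with $Y_{jt}/\eta$ on every sample path. Fix a cell, drop its subscripts, and write $h^k=h^k_{jt}(y_t^*)$, $g^k=g^k_{jt}(x^k_t)$ and $B=B_{jt}(y^*_t)$.

*The terms involving $h^k$.* Between two consecutive resets, $b$ is constant. Just after $h^k$ is added to the backlog, we have $B\le A^k$. By the mean value theorem, this addition increases $b(e^{\eta B}-1)$ by at most $\eta be^{\eta A^k}h^k=\eta f^kh^k$. Whenever the cell is open, we therefore have
$$\eta pB-b(e^{\eta B}-1)\ge\eta\sum_k(p-f^k)h^k,$$
where the sum is over the departures in the current backlog.

Two kinds of terms in $Z$ are not covered by these inequalities. Those still in the backlog after departure $K$ total at most $pA^K$. Those from departures in which the cell is dormant are each at most $p$, and dormancy implies $p\le4\eta^2pe^{2\eta A^k}$.

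*The terms involving $g^k$.* In a regular departure, $g^k=0$ unless the cell is open. If it is open, then
$$bG=f^kg^k,\qquad G-g^k\le e^{\eta A^k}-1,\qquad G^2\le e^{2\eta A^k}.$$
Since $\ln(1-u)\ge-u-u^2$ on $[0,1/2]$,
$$\eta bG+p\ln(1-\eta G)\ge\eta\Big\{(f^k-p)g^k-p\big(e^{\eta A^k}-1\big)-\eta pe^{2\eta A^k}\Big\}.$$
In an exploratory departure, the left side is zero.

Next, $e^{\eta A}-1\le\eta\sum_{a=1}^Ae^{\eta a}$, and the ages since the last reset run through $1,\dots,A$. The sum of $e^{\eta A^k}-1$ over the departures in which the cell is open is therefore at most $\eta\sum_{k=1}^Ke^{2\eta A^k}$.

*Combining the bounds.* We have shown that
$$Z\le\frac Y\eta+p\Big\{A^K+(2\eta+4\eta^2)\sum_{k=1}^Ke^{2\eta A^k}\Big\}.$$
Since $\eta\le1/16$, we have $(2\eta+4\eta^2)\,2e^{2\eta}\le6\eta$. Taking expectations, summing over the cells, and using Lemma 2, (4) and (5) gives
$$\mathrm{Reg}(K)\le\frac{(2\Lambda+1/4)D}\eta+(6+16L\rho)\eta KD\le\frac{9D\Lambda}{4\eta}+22L\rho\eta KD.$$

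If $\eta=\frac13\sqrt{\Lambda/(L\rho K)}$, the right side is less than $15D\sqrt{L\rho K\Lambda}$. Otherwise $K<(16/3)^2L\rho\Lambda$, and the result follows from $\mathrm{Reg}(K)\le KD$. ∎

## 3 A Lower Bound for the Multiple Leg Problem with Censored Demand

The factor $D\sqrt K$ is necessary for a standard reason. Consider a leg with one seat. A request with revenue $1/2$ arrives first, and a request with revenue 1 follows with probability $1/2\pm\varepsilon$, where the sign is random and $\varepsilon=1/(8\sqrt K)$.

The relative entropy between the two laws of $K$ departures is at most $16K\varepsilon^2=1/4$. By Pinsker's inequality, each decision on the first request is wrong with probability at least $1/4$, at a cost of $\varepsilon$. Independent copies give regret at least $D\sqrt K/64$ with $L=1$ and $\rho=2$. For fixed $L$ and fixed $\rho\ge2$, Proposition 1 is thus optimal up to a factor $O(\sqrt\Lambda)$.

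The factor $\sqrt{L\rho}$ comes from censoring. If all requests were observed, we could omit exploration and update every cell in Step 4, applying (c) to the requested itinerary. Every age would equal one, and the proof above would give regret $O(D\Lambda/\eta+\eta KD)$ for any $\eta\le1/16$, and hence $O(D\sqrt{K\Lambda})$. We now show that the extra factor is unavoidable under censoring.

### 3.1 Network and Request Probabilities

Fix positive integers $K$, $L$ and $\rho$, let $\ell=\lceil4\ln(64K)\rceil$, and assume that
$$\rho\ge2,\qquad L\ge2\ell,\qquad K\ge\ell^2(L\rho)^3.\tag{6}$$
Set
$$Q=L-\ell+1,\qquad T=Q\rho,\qquad N=\ell^2T,\qquad\varepsilon=\frac1{32}\sqrt{\frac NK}.$$
Then $L\rho/2\le T\le L\rho$ and $32\le N\le K$. We also have $\varepsilon T\le1/32$, $\varepsilon K\ge1$ and $(3/4)^\ell\le1/(64K)$.

All capacities and revenues equal one. A departure has an early and a late phase.

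*Early phase.* There are $N$ pairs of legs, divided into $\ell$ classes of $\ell T$ pairs each. For each pair, two requests arrive with certainty in two consecutive periods, one for each leg of the pair. Both requests also use a third leg that belongs only to this pair. The airline can thus earn 1 and keep either leg of the pair, or earn nothing and keep both.

*Late phase.* A *word* is a choice of one leg from each class, so there are $(2\ell T)^\ell$ words. The phase has $T$ periods, divided into $Q$ groups of $\rho$ periods. Every two groups share one additional leg.

For each group and word, there is an itinerary that uses the $\ell$ legs of the word and the $Q-1$ additional legs of the group. It has $L$ legs in total. Any two such itineraries share a leg, so at most one is sold in a departure.

Each late period has an unknown *favorite word*, and its requests are for itineraries of its own group. With probability $1/4$, a *background request* arrives for a uniformly random word. With probability $\varepsilon$, a *favorite request* arrives for the favorite word. Otherwise, there is no request.

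The load assumption holds for every choice of favorite words. An additional leg has expected demand $2\rho(1/4+\varepsilon)\le\rho$. A third leg has demand 2. A leg in a pair has expected demand at most $1+1/(8\ell)+\varepsilon T\le2$. The expected number of requests does not depend on the favorite words and lies between $2N$ and $3N$.

Searching for favorite words requires keeping many legs, which costs order $N$ and yields at most one late sale. Larger instances consist of $s$ disjoint copies of this network, with requests in disjoint periods.

### 3.2 Regret Analysis

**Proposition 2.** *Assume (6), and let $s$ be any positive integer. The network with $s$ copies has $s\ell^2L\rho\le D\le3s\ell^2L\rho$ and $\ln(en\tau)=O(\ell\ln D)$. For every method that observes only sales, there is a choice of favorite words for which*
$$\mathrm{Reg}(K)\ge\frac{D\sqrt{L\rho K}}{1100\,\ell}.$$

*Proof.* The size claims follow from the construction, since $n=s(2N+Q(2\ell T)^\ell)$ and $\tau=s(2N+T)$.

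Draw all favorite words independently and uniformly. It suffices to bound the average regret for one copy. Indeed, regret adds over the copies, and a method for one copy can simulate the others.

*The optimal revenue.* Say that two words *clash* if they use opposite legs of some pair. Two independent words clash with probability at most $\ell/(2\ell T)=1/(2T)$. The number $H$ of late periods whose favorite word clashes with no other favorite word thus satisfies $\mathbb EH\ge T/2$.

An informed airline can earn $N$ in the early phase while keeping the legs of all these words. By opening only their itineraries in the corresponding periods, it makes a late sale with probability at least $1-(1-\varepsilon)^H\ge\varepsilon H/2$. Hence
$$\mathbb EV^*\ge N+\varepsilon T/4.\tag{7}$$

*The cost of searching.* Now fix a learning method. Let $u^k_t$ be the fraction of words whose itinerary is open in late period $t$ of departure $k$, and let $U_t=\sum_ku^k_t$. Call a departure *costly* if more than $N/2$ pairs produce no early sale. Let $X$ be the expected number of costly departures. The total expected early revenue is at most $KN-NX/2$.

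If a fraction $\sigma_i$ of the pairs in class $i$ produce no early sale, the fraction of words whose legs are all kept is $\prod_i(1+\sigma_i)/2$. By the inequality of arithmetic and geometric means, this is at most $(3/4)^\ell$ in a departure that is not costly.

Conditional on any early phase, the expected number of background sales is $\frac14\mathbb E\sum_tu_t^k$, and this is at most one. Applying the latter bound to the costly departures gives
$$\sum_t\mathbb EU_t\le4X+KT(3/4)^\ell\le4X+T/64.\tag{8}$$

*The chance of selling a favorite request.* Let $E_t$ be the event that a favorite request of period $t$ is sold in some departure. We claim that, for every $w>0$,
$$\mathbb P\{E_t,\ U_t\le w\}\le\varepsilon w.\tag{9}$$

To prove this, consider a second run with the same randomness in which all favorite requests of period $t$ are deleted. Denote its open fractions by $\tilde u_t^k$. This run is independent of the favorite word of period $t$, and it agrees with the original run until the first sale of such a request.

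On the event in (9), there is therefore a departure $k$ with three properties:

- $\sum_{k'\le k}\tilde u^{k'}_t\le w$;
- the second run opens the favorite itinerary in period $t$;
- a favorite request is drawn in that period.

The draw is independent of the favorite word and of the sets opened up to that moment. By a union bound, the probability in (9) is at most
$$\varepsilon\,\mathbb E\sum_k\tilde u^k_t\,\mathbf 1\Big\{\sum_{k'\le k}\tilde u_t^{k'}\le w\Big\}\le\varepsilon w.$$
Taking $w=1/(32\varepsilon)$ and applying Markov's inequality to $U_t$ yields
$$\mathbb P\{E_t\}\le\tfrac1{32}+32\varepsilon\,\mathbb EU_t.$$

*The revenue of the method.* After the first sale of a favorite request in period $t$, at most $\varepsilon K$ further such requests arrive in expectation. The expected number of these sales is thus at most $(1+\varepsilon K)\mathbb P\{E_t\}\le2\varepsilon K\,\mathbb P\{E_t\}$.

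We have $64\varepsilon^2K+1/4=N/16+1/4\le N/8$. Including the background sales and using (8), the total expected late revenue is at most
$$\frac{\varepsilon KT}{16}+\Big(64\varepsilon^2K+\frac14\Big)\sum_t\mathbb EU_t\ \le\ \frac{\varepsilon KT}{16}+\frac{NX}2+\frac{NT}{512}.$$
Since $N\le\sqrt{NK}=32\varepsilon K$, the last term is at most $\varepsilon KT/16$. Adding the early revenue, the method earns at most $KN+\varepsilon KT/8$.

By (7), its average regret is at least
$$\frac{\varepsilon KT}8=\frac{N\sqrt{TK}}{256\,\ell}.$$
The result follows from $sN\ge D/3$, $T\ge L\rho/2$ and $768\sqrt2<1100$. ∎

On these networks, Propositions 1 and 2 differ by a factor $O(\ell^{3/2}\sqrt{\ln D})$. The construction needs itineraries of length at least of order $\ln K$. We do not determine the optimal dependence on $\rho$ when $L$ is a fixed constant.

## 4 A Stochastic Approximation Method for Bid Prices

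We return to the model of Section 2, but no longer need a bound on the load. Let $P_j=\sum_tp_{jt}$. The deterministic linear program
$$Z_{LP}=\max\Big\{\sum_jr_jw_j:\ \sum_ja_jw_j\le c,\ \ 0\le w_j\le P_j\Big\}$$
satisfies $V^*\le Z_{LP}\le D$, because the expected sales of any policy form a feasible solution.

The bid price method of the source paper uses complete request sequences and drives the gradient of a smoothed revenue function to zero. With known probabilities, Ma, Rusmevichientong, Sumida and Topaloglu (2020) guarantee the fraction $\alpha=1/(1+L)$ of the optimal revenue. Correa, Cristi, Fielbaum, Pollner and Weinberg (2023) obtain the same fraction with static prices. Ma, MacRury and Zhang (2024) show that it cannot be improved relative to $Z_{LP}$ when $L$ is a prime power.

The balance equation and revenue decomposition below follow Correa et al. Our addition is to learn the prices by observing only which legs sell out.

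### 4.1 Stochastic Approximation Method

Let $\eta=\min\{1/2,\sqrt{\Lambda/K}\}$.

**Algorithm 2**

**Step 1.** Set $F_j=1/n$ for every itinerary.

**Step 2.** Compute bid prices $\lambda\in\mathbb R^m$ that minimize the convex function
$$\sum_ic_i\lambda_i^2+\sum_jF_j\big([r_j-a_j\cdot\lambda]^+\big)^2 .$$
Let $s_j=[r_j-a_j\cdot\lambda]^+$.

**Step 3.** Run one departure, keeping itinerary $j$ open whenever $s_j>0$ and it has capacity. Let $I_j=1$ if none of its legs is sold out at the end, and $I_j=0$ otherwise.

**Step 4.** Multiply each $F_j$ by $1+\eta s_j(\alpha-I_j)$. Return to Step 2 until $K$ departures have been run.

**Proposition 3.** *In the model of Section 2, without the load assumption, Algorithm 2 satisfies*
$$\mathbb E\sum_{k=1}^KR^k\ge\frac{K\,Z_{LP}}{1+L}-2D\sqrt{K\ln(en\tau)} .$$

### 4.2 Revenue Analysis

*Proof of Proposition 3.* Condition on the past at the start of a departure. The first order conditions in Step 2 are
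$$c_i\lambda_i=\sum_ja_{ij}F_js_j\qquad\text{for every leg }i.\tag{10}$$
Thus $\lambda\ge0$ and $s_j\in[0,1]$, and Step 4 keeps the forecasts positive. Weak duality and (10) give
$$Z_{LP}\le c\cdot\lambda+\sum_jP_js_j\le\sum_j(LF_j+P_j)s_j .$$

Split the revenue from each sale of itinerary $j$ into $a_j\cdot\lambda$ and $s_j$. A leg that sells out contributes $c_i\lambda_i$ to the first parts. By (10), these parts total at least $\sum_jF_js_j(1-I_j)$.

If $I_j=1$, itinerary $j$ had capacity in every period. The probability that it has capacity in period $t$ is thus at least $\mathbb EI_j$, and the second parts total at least $\sum_jP_js_j\mathbb EI_j$ in expectation. Since $\alpha L-1=-\alpha$, we obtain
$$\alpha Z_{LP}-\mathbb ER^k\le\mathbb E\sum_j(P_j-F_j)\,s_j(\alpha-I_j).\tag{11}$$

Let $\Psi=\sum_j(P_j\ln F_j-F_j)$. Initially $\Psi=-D\ln n-1$. Since $P_j\le\tau$, we always have $\Psi\le D\ln\tau$. Its total increase is therefore at most $D\Lambda$.

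Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, Step 4 increases $\Psi$ by at least
$$\eta\sum_j(P_j-F_j)\,s_j(\alpha-I_j)-\eta^2D .$$
Summing over the departures and using (11) gives
$$\alpha KZ_{LP}-\mathbb E\sum_kR^k\le D\Lambda/\eta+\eta KD.$$
If $K\ge4\Lambda$, the right side equals $2D\sqrt{K\Lambda}$. Otherwise, the claim holds because $\alpha KZ_{LP}\le KD\le2D\sqrt{K\Lambda}$. ∎
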